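# On the optimal latent dimension of deep autoencoders for Burgers' equation with Gaussian random data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep autoencoders are used in reduced order modeling mainly where linear methods fail, the standard example being flows with shocks. When the input of such a problem is a random field, it has not been known how fast the reconstruction error can decay with the latent dimension $n$. We determine this rate for the inviscid Burgers equation, in every space dimension $d$ and for Gaussian initial velocities of every Matérn smoothness $\nu>0$. The optimal mean $L^2$ error of stable autoencoders is $n^{-\beta+o(1)}$, where

$$\beta=\min\Big\{\frac sd,\ \frac{1+s}{2(d-1)}\Big\},\qquad s=\max\Big\{\nu,\frac1\nu\Big\},$$

and it is attained by ReLU networks of polynomial size. The error of Proper Orthogonal Decomposition is instead of order $n^{-1/(2d)}$ for all $\nu$. Thus autoencoders at least double the linear exponent, and below $\nu=1$ rougher inputs need fewer latent variables.

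## 1 Introduction

Reduced Order Models (ROMs) replace the solutions of a parametrized PDE with short vectors of coordinates. In Deep Learning based ROMs [2, 3], an encoder $\Psi'$ produces these coordinates and a decoder $\Psi$ turns them back into a solution. The main reason to prefer this construction to Proper Orthogonal Decomposition (POD) is the poor performance of linear spaces in the presence of moving discontinuities [4].

When the PDE depends on a random field $\mu$, there is no finite number of parameters to guide the choice of the latent dimension $n$. Franco, Fraulin, Manzoni and Zunino [1] addressed this issue for Gaussian fields and locally Lipschitz solution operators $\mu\mapsto u$. They proved bounds of the form

$$\inf_{\Psi',\Psi}\mathbb E\|u-\Psi(\Psi'(u))\|\le C\min\Big\{\Big(\sum_{i>n}\lambda_i^\mu\Big)^{1/2},\Big(\sum_{i>n}\lambda_i^u\Big)^{1/2}\Big\},\tag{1}$$

where $\lambda_i^\mu$ and $\lambda_i^u$ are the covariance eigenvalues of input and output. Their numerical evidence that autoencoders outperform POD comes from Burgers' equation.

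Three questions remain. First, (1) has no matching lower bound, so it does not tell how many latent variables are necessary. Second, its hypotheses exclude shocks in $L^2$, since moving a jump by $\delta$ changes a function by about $\sqrt\delta$. Third, it gives no control on the size of the networks.

We answer all three for Burgers' equation. Theorem 1 identifies the optimal exponent, Theorem 2 attains it with networks of polynomial size, and Theorem 3 gives the rate of POD. Depending on $d$ and $\nu$, the true error is polynomially smaller than the right-hand side of (1), has the same exponent, or is polynomially larger.

The closest earlier results are the following. The link between stable autoencoders and metric entropy is due to Cohen, DeVore, Petrova and Wojtaszczyk [5, 6], and we use it as a tool. For worst-case data, the entropy of the solution set corresponds to the rate $n^{-1/d}$ in $L^1$ [7, 8]. In one dimension, DeVore and Lucier [9] showed that the evolution preserves rates of nonlinear $L^1$ approximation. Lower bounds for linear reduction of one-dimensional problems with finitely many parameters appear in [10, 11].

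Our treatment of rough data exploits the sparsity of the particles that have not entered a shock. For $d=1$, the dimension of this set was conjectured in [12] and established by Sinai [13] for Brownian data and by Molchan [14] for fractional Brownian data; see [15] for a physical study in higher dimensions. For Brownian data, our exponent $\beta=2$ agrees with what Bertoin's description of the solution [16] and the coding of Lévy processes [17] suggest.

Section 2 sets up the problem and Section 3 collects the tools. The main results are stated and proved in Section 4. The proofs for Section 3 are in the Appendices.

## 2 Problem setup

### 2.1 The equation and its full order model

Fix $d\ge1$ and $\nu>0$, and let $m=1+\nu+d/2$. Let $\psi$ be a centered stationary Gaussian field on $\mathbb R^d$ whose spectral density lies between two positive multiples of $(1+|\xi|^2)^{-m}$. The main example is the Matérn field, whose gradient has smoothness $\nu$. We consider the vanishing viscosity solution of

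$$\partial_tv+\nabla\tfrac12|v|^2=0,\qquad v(\cdot,0)=\mu:=\nabla\psi .$$

Let $\Omega=(-\frac12,\frac12)^d$ and $V=L^2(\Omega;\mathbb R^d)$, with norm $\|\cdot\|$. The object to be compressed is $u=v(\cdot,1)|_\Omega$. Other final times reduce to this one by multiplying $\psi$ by a constant. Set

$$F(y)=\psi(y)+\tfrac12|y|^2,\qquad f_x(y)=F(y)-x\cdot y,\qquad U(x)=\min_{y\in\mathbb R^d}f_x(y),$$

and let $Y(x)$ be the lexicographically first minimizer of $f_x$. The Hopf–Lax formula gives

$$u(x)=x-Y(x),\qquad x=\nabla F(Y(x)),\qquad Y=-\nabla U\ \text{ a.e.}\tag{2}$$

As Full Order Model (FOM) we take the discrete Hopf–Lax formula, with a dyadic mesh size $h$ and a box $D$. On the mesh cell of $\Omega$ with lower corner $x_j$, it returns $u^h=x_j-Y^h$, where $Y^h$ minimizes $f_{x_j}$ over $h\mathbb Z^d\cap D$.

### 2.2 Choosing the latent dimension: a motivating count

The following heuristic explains the exponent and is not used in the proofs. For $\nu>1$, describing $\mu$ on $n$ cells of side $r=n^{-1/d}$ gives accuracy $r^\nu$ away from the shocks.

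For $\nu<1$, the map $\nabla F$ spreads a cell of side $\varepsilon$ over a region of diameter $\varepsilon^\nu$. Hence $\varepsilon^{-\nu d}$ cells should account for all the values of $Y$, the others being absorbed by shocks. Listing $n$ cells then gives accuracy $\varepsilon=r^{1/\nu}$. In both cases the error is $r^s=n^{-s/d}$.

Shock surfaces have their own cost. With $n=r^{-(d-1)}$ patches one locates them to within $r^{1+s}$, which leaves an $L^2$ error $r^{(1+s)/2}$. This is the second term in $\beta$, read as $+\infty$ when $d=1$.

## 3 Preliminaries

Throughout, $n$ is large, $\Lambda=\lceil\log n\rceil$ and $D=[-\Lambda,\Lambda]^d$. Constants $c,C>0$ do not depend on $n$, and all length scales lie between $n^{-C}$ and $C\Lambda$. We write $X\lessapprox Z$ for $X\le\Lambda^CZ$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-k})$ for every $k$. As in [24], $X\prec Z$ means that $X\le n^\alpha Z$ w.o.p. for every $\alpha>0$. These statements are uniform in their parameters, so polynomially many of them can be combined.

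A *cube* $Q$ is a closed dyadic cube in $D$ of side at most one, with center $y_Q$ and concentric dilates $kQ$. We put $a=\min\{\nu,1\}$ and $q=\lceil\nu\rceil$, so that

$$s=\nu/a^2,\qquad 1+s=(1+\nu)/a .$$

### 3.1 Shifts and regularity of the Gaussian field

The Cameron–Martin space $\mathcal H$ of $\psi$ is $H^m(\mathbb R^d)$, with an equivalent norm. Each $g\in\mathcal H$ defines a centered Gaussian variable $\hat g$, linear in $g$, with standard deviation $\|g\|_{\mathcal H}$. We identify events with sets of potentials.

**Lemma 1.** *Let $\varepsilon\le1$.*

*i) If $|\hat g|\le t$ on an event $A$, then $\mathbb P(A)\le e^{t+\|g\|_{\mathcal H}^2/2}\,\mathbb P(A+g)$. If $\|g\|_{\mathcal H}\le C/\Lambda$, then $\mathbb P(A)\le3\,\mathbb P(A+g)+e^{-c\Lambda^2}$ for every $A$.*

*ii) If $\chi\in C_c^\infty$ and the functions $\chi_j=\chi((\cdot-y_j)/\varepsilon)$ have disjoint supports, then $\|\sum c_j\chi_j\|_{\mathcal H}\le C\varepsilon^{-1-\nu}(\sum c_j^2)^{1/2}$.*

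*iii) For $\varepsilon$-separated points $y_j$, the covariance matrices of $(\psi(y_j))_j$ and $(\partial_1\psi(y_j))_j$ are at least $c\varepsilon^{2+2\nu}I$ and $c\varepsilon^{2\nu}I$, respectively.*

Expand $\psi=\sum_I\theta_I\varphi_I$ in compactly supported orthogonal wavelets with sufficiently many derivatives and vanishing moments. We normalize them as $\varphi_I=\varphi((\cdot-y_I)/\varepsilon_I)$, where $\varepsilon_I=2^{-j}$, $j\ge0$, and $\varphi$ ranges over a finite set. The scaling functions are included in level $j=0$. Define

$$\Theta_I=\varepsilon_I^{1+\nu}(\Lambda+j+|y_I|),\qquad \mathcal E=\{|\theta_I|\le\Theta_I\text{ for all }I\}.$$

**Lemma 2.** *The event $\mathcal E$ holds w.o.p. On $\mathcal E$:*

*i) all minimizers of $f_x$, $x\in2\Omega$, lie in $D$;*

*ii) on $2D$, the derivatives of $F$ of order at most $q$ are $\lessapprox1$. Over a set of diameter $t$, the oscillation of $\nabla^qF$ is $\lessapprox t^{1+\nu-q}$ and that of $\nabla F$ is $\lessapprox t^a$.*

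*Moreover, $\psi$ almost surely grows at most linearly, and $\sup_{2\Omega}|Y|$ has finite moments of all orders.*

### 3.2 Minimizers and near-minimizers

**Lemma 3.** *Let $F$ be any continuous function.*

*i) If $Y^1,Y^2:\Omega\to D$ are measurable and $f_x(Y^i(x))\le\min_Df_x+\delta$ for all $x$, with $\delta\le1$, then $\|Y^1-Y^2\|^2\lessapprox\sqrt\delta$.*

*ii) Let two compact sets $P,P'$ be separated by a slab of width $\rho$. Within any ball of radius $r$, the set of $x$ with $|\min_{P'}f_x-\min_Pf_x|\le\delta$ has measure at most $Cr^{d-1}\delta/\rho$.*

The next result is the core of the upper bound. Write $\operatorname{gap}_x(Q)=\min_Qf_x-U(x)$ and fix a tolerance $\sigma\lessapprox1$. We define *active* cubes of side $L$, and an exponent $\kappa$, as follows.

- If $\nu\le1$, a cube is active when it contains a minimizer of $f_x$ for some $x\in\Omega$. Here $\kappa=\nu d$.
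- If $\nu>1$, it is active when at one of its points $\nabla^2F$ has an eigenvalue of modulus at most $\sigma L^{\nu-1}$. Here $\kappa=d-b$, with $b=\min\{\nu-1,1\}$.

**Proposition 1.** *i) The number of active cubes of side $L$ is $\prec L^{-\kappa}$.*

*ii) Let $P_0,P_0'$ be cubes of side $L_0$, at distance $\lessapprox L_0$, with $5P_0\cap5P_0'=\emptyset$. Consider the cubes $Q\subset P_0$ of side $\varepsilon$ such that, for some $x\in\Omega$,*

$$\operatorname{gap}_x(Q)=0\quad\text{and}\quad\operatorname{gap}_x(P_0')\le\sigma\varepsilon^{1+\nu}.$$

*Their number is $\prec(L_0/\varepsilon)^{a(d-1)}$.*

For $d=1$ and $\nu<1$, part (i) is a box-counting counterpart of [13, 14]. Bounds in expectation would not suffice for our purposes, because the latent dimension cannot grow on unfavorable realizations.

### 3.3 Results from the literature

**(T1)** If $\mathcal C$ is a subset of a Hilbert space with at most $2^k$ points, there are a 1-Lipschitz encoder and a 2-Lipschitz decoder, of latent dimension $Ck$, such that $\|v-\Psi(\Psi'(v))\|\le3\operatorname{dist}(v,\mathcal C)$ for all $v$. This is the Johnson–Lindenstrauss and Kirszbraun argument of [5, §4].

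**(T2)** Let $\eta\le R$. The part of a $p$-dimensional semialgebraic set lying in a ball of radius $R$ can be covered by $C(R/\eta)^p$ balls of radius $\eta$. The constant depends only on the ambient dimension and on the number and degrees of the defining polynomials [19, Ch. 5].

**(T3)** If $S$ is a sum of independent variables with values in $[0,B]$, then $\mathbb P(S>2e\,\mathbb ES+B\Lambda^2)\le2^{-\Lambda^2}$. This is Chernoff's bound.

**(T4)** Consider a centered Gaussian measure on $\mathbb R^p$ with covariance eigenvalues in $[2^{-k},2^k]$, and a polyhedron of measure at least $2^{-k}$ described by $k$ bits. The conditioned measure, rounded to $k$ binary digits, can be sampled with total variation error $\eta$ in time polynomial in $p$, $k$ and $1/\eta$. This is a case of log-concave sampling [20], with a starting point supplied by linear programming.

## 4 Optimal nonlinear reduction for Burgers' equation

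### 4.1 Admissible autoencoders

Some constraint is needed to exclude space-filling curves [1, 5], and we impose a mild one. Fix $\gamma\ge1$. A pair $\Psi':V\to\mathbb R^n$, $\Psi:\mathbb R^n\to V$ is *admissible* if $\Psi'$ is measurable, $\mathbb E|\Psi'(u)|\le n^\gamma$, and $\Psi$ is $n^\gamma$-Lipschitz. Let

$$\delta_n=\inf_{\text{admissible}}\mathbb E\|u-\Psi(\Psi'(u))\| .$$

### 4.2 Bounds on the latent dimension

**Theorem 1 (Optimal rate).** *Let $d\ge1$, $\nu>0$, $s=\max\{\nu,1/\nu\}$ and $\beta=\min\{s/d,\,(1+s)/(2(d-1))\}$. For every $\gamma\ge1$, every $\alpha>0$ and all large $n$,*

$$n^{-\beta}(\log n)^{-C}\le\delta_n\le n^{-\beta+\alpha}.$$

*The upper bound is attained with a 1-Lipschitz encoder and a 2-Lipschitz decoder. The lower bound remains valid if the encoder is given the whole potential $\psi$.*

**Theorem 2 (Networks of polynomial size).** *For every $\alpha>0$ there is $C$ with the following property. For all large $n$, there exist a FOM with $h\ge n^{-C}$ and a box of side $O(\log n)$, and ReLU networks $\Psi',\Psi$ with latent vectors in $[0,1]^n$, such that*

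$$\mathbb E\|u-\Psi(\Psi'(u^h))\|\le n^{-\beta+\alpha}.$$

*Both networks have at most $n^C$ weights and Lipschitz constant at most $n^C$.*

**Theorem 3 (Linear reduction).** *Assume also that the covariance of $\psi$ is smooth away from the origin, as it is for Matérn fields. Then, with the infimum taken over $n$-dimensional subspaces of $V$,*

$$cn^{-1/(2d)}\le\inf_{V_n}\mathbb E\operatorname{dist}(u,V_n)\le\Big(\sum_{i>n}\lambda_i^u\Big)^{1/2}\le Cn^{-1/(2d)}.$$

Since $\beta\ge1/d$, the optimal exponent is always at least twice that of POD. The input tail in (1) is of order $n^{-\nu/d}$, by the classical asymptotics for Sobolev embeddings. We therefore find three regimes.

- If $\nu<1$, autoencoders beat both tails in (1), and $\beta\to\infty$ as $\nu\to0$.
- If $\nu\ge1$ and $(d-2)\nu\le d$, the input tail gives the correct exponent.
- If $(d-2)\nu>d$, no admissible autoencoder reaches the input tail.

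The table lists some exponents. The third row corresponds to the coefficient decay used in the Burgers experiment of [1].

| $d$ | $\nu$ | input tail | POD | optimal autoencoder |
|---|---|---|---|---|
| 1 | 1/3 | 1/3 | 1/2 | 3 |
| 1 | 1 | 1 | 1/2 | 1 |
| 1 | 3/2 | 3/2 | 1/2 | 3/2 |
| 2 | 1/2 | 1/4 | 1/4 | 1 |
| 3 | 7 | 7/3 | 1/6 | 2 |

### 4.3 Proof of Theorem 1: upper bound

Fix $\alpha>0$, put $\tau=n^{-1-2\beta}$, and work on $\mathcal E$. Take dyadic numbers $\varepsilon\in[\tau/2,1]$ and $\rho\in[\tau,\operatorname{diam}D]$. Let $A_{\varepsilon,\rho}$ be the set of $x\in\Omega$ for which some $z\in D$ satisfies

$$\rho\le|z-Y(x)|\le2\rho,\qquad f_x(z)-U(x)\le\Lambda^2\varepsilon^\nu\min\{\varepsilon,\rho\}.\tag{3}$$

These are the points where ignoring the scales below $\varepsilon$ may displace the minimizer by $\rho$. Set $w=w(\varepsilon,\rho)=\rho\,\varepsilon^{1+\nu+a(d-1)}$. The proof consists of three claims.

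**Claim 1.** Every cube $Q$ of side $\varepsilon$ satisfies $\rho^2|A_{\varepsilon,\rho}\cap Y^{-1}(Q)|\lessapprox w$.

**Claim 2.** The number $N$ of cubes of side $\varepsilon$ that meet $Y(A_{\varepsilon,\rho})$ satisfies $N\prec w^{-1/(1+2\beta)}$.

**Claim 3.** W.o.p., $u$ can be described with error $Cn^{\alpha-\beta}$ by $O(n^{1+\alpha}\Lambda)$ bits.

The decoded functions will have norm $O(\Lambda)$, and $\|u\|$ has all moments, so the exceptional event contributes negligibly to the mean error. We then apply (T1) to the set of decoded functions, translating the latent space so that $\Psi'(0)=0$. This gives mean error $Cn^{\alpha-\beta}$ in latent dimension $n^{1+2\alpha}$. As $\alpha$ is arbitrary, the upper bound follows.

*Proof of Claim 1.* By (2) and Lemma 2, $Y^{-1}(Q)$ has diameter $\lessapprox\varepsilon^a$. Let $C_0=10\sqrt d$.

If $\rho\ge C_0\varepsilon$, cover the possible points $z$ in (3) by $O(1)$ boxes, each separated from $Q$ by a slab of width $c\rho$. Lemma 3(ii) bounds the measure by $\Lambda^C\varepsilon^{a(d-1)}\varepsilon^{1+\nu}/\rho$, as required.

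Now let $\rho<C_0\varepsilon$. If $\nu\le1$, then $\rho^2|Y^{-1}(Q)|\lessapprox\rho^2\varepsilon^{\nu d}\le C_0w$. If $\nu>1$, split $Q$ into $O((\varepsilon/\rho)^d)$ cubes of side at most $\rho/C_0$. The previous argument, with tolerance $\Lambda^2\varepsilon^\nu\rho$, gives measure $\lessapprox\rho^{d-1}\varepsilon^\nu$ for each. The total is $\lessapprox\varepsilon^{d+\nu}/\rho=w/\rho^2$. ∎

*Proof of Claim 2.* When $\nu>1$, we have $\nabla f_x(Y(x))=0$ and $\nabla^2F(Y(x))\ge0$. By Taylor's formula and continuity, (3) forces

$$0\le\lambda_{\min}(\nabla^2F)\le2\Lambda^2\varepsilon^\nu\min\{\varepsilon,\rho\}/\rho^2\tag{4}$$

at some point of the segment from $Y(x)$ to $z$.

Suppose that $\rho\ge C_0\varepsilon$. Let $L\ge\varepsilon$ be the largest dyadic number not exceeding $\min\{1,\rho/C_0\}$. The cubes $P_0\ni Y(x)$ and $P_0'\ni z$ of side $L$ satisfy the hypotheses of Proposition 1(ii). Both lie at distance $\lessapprox L$ from an active cube of side $L$: this is clear for $\nu\le1$, and follows from (4) for $\nu>1$. The two parts of Proposition 1 give

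$$N\prec\rho^{-\kappa}(\rho/\varepsilon)^{a(d-1)}.$$

Suppose that $\rho<C_0\varepsilon$. If $\nu\le1$, then $N\prec\varepsilon^{-\kappa}$. If $\nu>1$ and $\rho\le\varepsilon^\nu$, we use the trivial bound $N\lessapprox\varepsilon^{-d}$. In the remaining case, choose a dyadic $L\in[\varepsilon,1]$ with $L^{\nu-1}\asymp\varepsilon^\nu/\rho$. By (4), each counted cube is within $CL$ of an active cube of side $L$. Hence $N\prec L^{-\kappa}(L/\varepsilon)^d$.

Up to logarithms, these bounds form a continuous, piecewise power function of $\rho$, constant for small $\rho$. It suffices to check the claim at $\rho=1$, at $\rho=\varepsilon$ and, if $\nu>1$, at $\rho=\varepsilon^\nu$. The respective conditions are

$$a(d-1)(1+2\beta)\le1+\nu+a(d-1),\qquad \kappa(1+2\beta)\le2+\nu+a(d-1),\qquad d(1+2\beta)\le d+2\nu.$$

The first is $2\beta(d-1)\le1+s$ and the third is $\beta d\le s$. The second is again $\beta d\le s$ if $\nu\le1$. It reads $\beta\kappa\le\nu$ if $1<\nu<2$, which holds since $\kappa\le d$. For $\nu\ge2$ it follows from the first. ∎

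*Proof of Claim 3.* We use tree encoding, in the spirit of [21], with one-sided errors. A *tree* $\mathcal T$ is a finite family of cubes containing all ancestors of its members. Its *leaves* are the maximal cubes not in $\mathcal T$. An index $I$ is *kept* if the support of $\varphi_I$ meets a member of $\mathcal T$ of side $\varepsilon_I$. Define

$$\psi_{\mathcal T}=\sum_{I\text{ kept}}\theta_I\varphi_I+\sum_{I\text{ not kept}}\Theta_I|\varphi_I|,\qquad e=\psi_{\mathcal T}-\psi,$$

and let $Y_{\mathcal T}(x)$ minimize $f_x+e$ over $D$.

The function $e$ is a sum of nonnegative terms $\Theta_I|\varphi_I|-\theta_I\varphi_I$. If $Y(x)$ lies in a leaf $Q$ of side $\varepsilon\ge\tau/2$, all terms with $\varepsilon_I>\varepsilon$ vanish at $Y(x)$. Summing over the finer levels, we obtain for $z=Y_{\mathcal T}(x)$

$$f_x(z)-U(x)\le e(Y(x))-e(z)\le C\Lambda\varepsilon^\nu\min\{\varepsilon,|z-Y(x)|\}.$$

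So either $|z-Y(x)|\le2\tau$, or (3) holds for some $\rho$. Therefore

$$\operatorname{err}(Q):=\int_{\Omega\cap Y^{-1}(Q)}|Y-Y_{\mathcal T}|^2\le\tau+4\sum_\rho\rho^2|A_{\varepsilon,\rho}\cap Y^{-1}(Q)|.\tag{5}$$

Start from the empty tree and repeatedly add a leaf with $\operatorname{err}(Q)>n^\alpha\tau$. By (5) and Claim 1, such a leaf meets $Y(A_{\varepsilon,\rho})$ for some $\rho$ with $w(\varepsilon,\rho)\ge n^{\alpha/2}\tau$. In particular $\varepsilon\ge\tau$, so all leaves keep a side of at least $\tau/2$.

By Claim 2, the number of cubes that can ever be added is $\prec\tau^{-1/(1+2\beta)}=n$. W.o.p. the process stops within $n^{1+\alpha}$ steps, and then

$$\|Y-Y_{\mathcal T}\|^2\le Cn^{1+\alpha}\cdot n^\alpha\tau=Cn^{2\alpha-2\beta}.$$

We store $\mathcal T$ and the $O(|\mathcal T|)$ kept coefficients, rounded to precision $n^{-C}$. This takes $O(\Lambda)$ bits per item. By Lemma 3(i), the rounding is negligible when $C$ is large. ∎

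### 4.4 Proof of Theorem 1: lower bound

We prove two small ball estimates, each with an integer $M\asymp n\Lambda^2$. Both have the form

$$\mathbb P(\mathcal G)\ge c,\qquad \sup_{v\in V}\mathbb P\big(\mathcal G\cap\{\|u-v\|\le\eta\}\big)\le2^{1-M}\tag{6}$$

for a suitable event $\mathcal G$.

**Claim 4.** Estimate (6) holds with $\eta=\Lambda^{-C}n^{-s/d}$.

**Claim 5.** If $d\ge2$, it holds with $\eta=\Lambda^{-C}n^{-(1+s)/(2(d-1))}$.

These imply the lower bound. With probability at least $1-1/n$, the latent vector lies in the ball of radius $n^{\gamma+1}$. The image of that ball under $\Psi$ is covered by $e^{Cn\Lambda}$ balls of radius $\eta/2$. By (6), the error exceeds $\eta/2$ with probability at least $c-o(1)$.

Both claims use the following observation. Let $\phi\ge0$ be a random function on a box, and sample it on a uniform grid of $M$ points $x_j$, shifted within one cell. If $\phi$ has average at most $t$, then for at least half of the shifts $\phi\le4t$ at half of the points. Suppose that, for every shift and every index set $J$,

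$$\mathbb P\big(\mathcal G\cap\{\phi(x_j)\le4t\text{ for all }j\in J\}\big)\le16^{-|J|}.\tag{7}$$

By Fubini's theorem, the probability that $\mathcal G$ holds and $\phi$ has average at most $t$ is then at most $2\cdot2^M16^{-M/2}=2^{1-M}$.

We write $r$ for the grid spacing. We choose a dyadic $\varepsilon\asymp\Lambda^{-C_1}r^{1/a}$, with $C_1$ large.

*Proof of Claim 4.* Take $\mathcal G=\mathcal E$, $\phi=|u-v|^2$, $t=\eta^2$ and $r=M^{-1/d}$. By (2) and Lemma 2, the points $Y(x_j)$ are $2\varepsilon$-separated.

On the event in (7), the deterministic points $y_j=x_j-v(x_j)$ are within $2\eta$ of $Y(x_j)$. If that event is nonempty and $\eta\le\varepsilon/4$, they are $\varepsilon$-separated. Furthermore,

$$|\nabla\psi(y_j)-v(x_j)|=|\nabla F(y_j)-\nabla F(Y(x_j))|\lessapprox\eta^a,\qquad j\in J.$$

By Lemma 1(iii), this has probability at most $(\Lambda^C\eta^a\varepsilon^{-\nu})^{|J|}$. So (7) holds for $\eta=\Lambda^{-C}\varepsilon^{\nu/a}$, which is $r^s$ up to logarithms. ∎

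*A shock of unit size.* Choose $\psi_*\in C_c^\infty$ such that $\psi_*+|y|^2/2$ attains its minimum exactly at $\pm e_1$. For $\eta_0>0$, the event

$$\mathcal W=\{|\psi(y)-\psi_*(y)|\le\eta_0(1+|y|^2)\text{ for all }y\}$$

has positive probability. Indeed, $\psi$ is a centered Gaussian element of the separable Banach space of continuous functions that are $o(|y|^2)$, and $\psi_*\in\mathcal H$; see [18].

Let $B^\pm$ be the closed balls of radius $1/2$ around $\pm e_1$, and put

$$G(x)=\min_{B^+}f_x-\min_{B^-}f_x .$$

Write $x=(x_1,x')$ and $\omega=(-c_0,c_0)\times\omega'$, where $\omega'$ is a centered box with equal sides on which $|x'|\le c_0/4$. Choose first $c_0$ and then $\eta_0$ small. On $\mathcal W$ we then have $|G(0)|\le c_0/4$ and, for $x\in\bar\omega$,

$$f_x(y)>\max\{f_x(e_1),f_x(-e_1)\}\quad\text{whenever }\operatorname{dist}(y,\{\pm e_1\})\ge1/4.\tag{8}$$

Almost everywhere, $\nabla G$ is the minimizer over $B^-$ minus the minimizer over $B^+$. Hence

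$$1\le-\partial_1G\le3,\qquad|\nabla_{x'}G|\le1,\qquad|G(0,x')|\le c_0/2.\tag{9}$$

The zero set of $G$ in $\omega$ is thus a graph $x_1=\Gamma(x')$. The first component of $Y$ is at least $1/2$ to its right and at most $-1/2$ to its left. Any two potentials in $\mathcal W$ therefore satisfy

$$\|u-\tilde u\|^2\ge\|\Gamma-\tilde\Gamma\|_{L^1(\omega')}.\tag{10}$$

*Proof of Claim 5.* We use a grid in $\omega'$, so that $r\asymp M^{-1/(d-1)}$. Put $\delta=\varepsilon^{1+\nu}/\Lambda^2$ and $\eta=c\sqrt\delta$, which is $r^{(1+s)/2}$ up to logarithms.

For each cube $Q$ of side $\varepsilon$, let $\chi_Q$ be a rescaled bump with values in $[0,1]$, equal to one on $Q$ and supported in $3Q$. Let $\mathcal G$ be the part of $\mathcal E\cap\mathcal W$ where $|\hat\chi_Q|\le\Lambda\varepsilon^{-1-\nu}$ for all $Q$. By Lemma 1(ii), $\mathbb P(\mathcal G)\ge c$.

If the event in (6) is nonempty, fix one of its elements, with shock $\tilde\Gamma$. By (10), on that event $\phi=|\Gamma-\tilde\Gamma|$ has average at most $C\eta^2$. By (9), condition (7) reduces to the following statement. For fixed $r$-separated points $x_j\in\omega$, namely $x_j=(\tilde\Gamma(x_j'),x_j')$, the event

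$$A=\mathcal G\cap\{|G(x_j)|\le\delta\text{ for all }j\in J\}$$

has probability at most $16^{-|J|}$. We adapt Ta-Shma's proof of the isolation lemma [22].

For $\psi\in A$, let $Q_j$ be the first cube of side $\varepsilon$ containing a minimizer of $f_{x_j}$ over $B^+$. That minimum is at most $U(x_j)+\delta$. Any $y\in D$ with $f_{x_j}(y)\le U(x_j)+\varepsilon^{1+\nu}$ satisfies $|\nabla F(y)-x_j|\lessapprox\varepsilon^a$, as one sees by taking a descent step of length $\varepsilon$. By Lemma 2 and the choice of $C_1$, such points for different indices are more than $4\sqrt d\,\varepsilon$ apart. Hence the sets $3Q_j$ are disjoint, and $f_{x_j}>U(x_j)+\varepsilon^{1+\nu}$ on $3Q_i$ for $i\ne j$.

Let $k_0=\lceil16e^24^d\rceil$. For $k\in\{1,\dots,k_0\}^J$, add to $\psi$ the function

$$g_{\mathbf Q,k}=-3\delta\sum_{j\in J}k_j\chi_{Q_j},\qquad\mathbf Q=(Q_j)_j .$$

The minimum of $f_{x_j}$ over $B^+$ drops by exactly $3\delta k_j$ and is now attained only in $3Q_j$. The minimum over $B^-$ is unchanged. The new potential therefore determines $k_j$, through its value of $G(x_j)$, and it determines $Q_j$ up to $4^d$ choices.

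Split $A$ into pieces $A_{\mathbf Q}$ according to $\mathbf Q$. We have shown that the sets $A_{\mathbf Q}+g_{\mathbf Q,k}$ overlap at most $4^{d|J|}$ times. For large $n$, we also have $\|g_{\mathbf Q,k}\|_{\mathcal H}^2\le|J|$, and $|\hat g_{\mathbf Q,k}|\le|J|$ on $A_{\mathbf Q}$. Lemma 1(i) gives

$$k_0^{|J|}\,\mathbb P(A)\le e^{2|J|}\sum_{\mathbf Q,k}\mathbb P(A_{\mathbf Q}+g_{\mathbf Q,k})\le(e^24^d)^{|J|},$$

which is the required bound. ∎

### 4.5 Proof of Theorem 2

Let $h\asymp n^{-C_2}$ with $C_2$ large, and let $\psi^h$ be the restriction of $\psi$ to $h\mathbb Z^d\cap2D$. The algorithms below use polynomially many precomputed constants: quadrature weights, wavelet values and covariances.

*Step 1: encoding the potential.* On $\mathcal E$, quadrature recovers each relevant $\theta_I$ with error $\lessapprox h$ from $\psi^h$ rounded to precision $h$. Both $\psi$ and $\psi_{\mathcal T}$ have Lipschitz constant $\lessapprox1$ on $D$. By Lemma 3(i), discrete minimization computes $Y$ and $Y_{\mathcal T}$ with squared error $\lessapprox h^{1/2}$. In the same way, $\|u-u^h\|^2\lessapprox h^{1/2}$.

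To evaluate (5), we must also assign $Y(x)$ to the correct leaf. The computed minimizer is within $h^{1/8}$ of $Y(x)$ outside a set of measure $\lessapprox h^{1/4}$. Let $B$ be the $h^{1/8}$-neighborhood of the faces of all cubes of side at least $\tau/2$. By stationarity,

$$\mathbb E|Y^{-1}(B)|=\int_{\mathbb R^d}\mathbb P(x+Y(0)\in B)\,dx=|B|\lessapprox h^{1/8}/\tau .$$

For large $C_2$, all the quantities $\operatorname{err}(Q)$ are thus computed to within $\tau$, with probability at least $1-n^{-2\beta}$.

Run the procedure of Claim 3 with threshold $2n^\alpha\tau$, for at most $n^{1+\alpha}$ steps. Its analysis is unchanged. We obtain polynomial time maps Enc and Dec, with codes of $O(n^{1+\alpha}\Lambda)$ bits, such that

$$\|u^h-\operatorname{Dec}(\operatorname{Enc}(\psi^h))\|\le Cn^{\alpha-\beta}\tag{11}$$

with probability $1-O(n^{-2\beta})$. Here Dec applies the FOM to the stored potential.

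*Step 2: encoding the snapshot.* The encoder sees only $u^h$, which does not determine $\psi^h$. However, up to a null set, the potentials producing a given snapshot form a polyhedron. It is defined by the inequalities $f_{x_j}(Y^h(x_j))\le f_{x_j}(y)$, $y\in h\mathbb Z^d\cap D$, which are linear in $\psi^h$.

There are at most $2^{n^C}$ snapshots. Outside an event of probability $2^{-n}$, the polyhedron therefore has Gaussian measure at least $2^{-n^C-n}$. By Lemma 1(iii) and (T4), we can sample $\tilde\psi^h$ from the conditional law of $\psi^h$ given $u^h$, in polynomial time and with total variation error $n^{-2\beta}$.

For an exact sample, $(\tilde\psi^h,u^h)$ has the same law as $(\psi^h,u^h)$. Hence (11) holds with $\tilde\psi^h$ in place of $\psi^h$, with probability $1-O(n^{-2\beta})$. By averaging, this remains true for some fixed choice of the random bits. The resulting encoder and decoder are deterministic, and are computed by Boolean circuits of polynomial size. By the Cauchy–Schwarz inequality, their mean error is at most $Cn^{\alpha-\beta}$.

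*Step 3: from circuits to stable networks.* Each circuit takes its inputs in $\mathcal L^p$, for some $p\le n^C$ and an arithmetic progression $\mathcal L$ of polynomial length. Its step $t$ is $h$ for the encoder and $1$ for the decoder.

Read each input through trapezoidal functions, equal to one within $t/4$ of a point of $\mathcal L$ and to zero beyond $t/2$. Implement the gates by $1-x$ and $(x+y-1)_+$. Finally, replace each output bit by its minimum with

$$\big(1-4t^{-1}\operatorname{dist}_\infty(\,\cdot\,,\mathcal L^p)\big)_+ .$$

This is a ReLU network of polynomial size, exact on $\mathcal L^p$. Wherever the last expression is positive, the output bits of the circuit are locally constant. Each output is therefore $4/t$-Lipschitz, whatever the depth. A linear layer converts the output bits of the decoder into cell values. Since $\alpha$ is arbitrary, renaming $n$ completes the proof. ∎

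### 4.6 Proof of Theorem 3

The derivative of $Y$ is a positive semidefinite matrix measure. Testing its trace against a cutoff bounds its mass on $\Omega$ by $C\sup_{2\Omega}|Y|$. Piecewise constant approximation of $Y$ on cells of side $r$ thus has squared error at most $Cr\sup_{2\Omega}|Y|^2$. Taking $r\asymp n^{-1/d}$ proves the upper bound.

For the lower bound we reduce to indicators of half-spaces, whose worst-case widths are studied in [23]. Let $(\ell,t)$ be uniformly distributed on $\{\ell\in\{0\}\times\mathbb R^{d-1}:|\ell|\le\frac18\}\times[-1,1]$. On $\omega_0=(-c_0/2,c_0/2)\times\omega'$, define $H(z)=\mathbf 1\{z_1+\ell\cdot z+t<0\}$.

*Step 1: for every subspace $W\subset L^2(\omega_0)$ of dimension at most $n+1$, we have $\operatorname{dist}(H,W)^2\ge cn^{-1/d}$ with probability at least $c$.*

Enlarge $W$ by the piecewise constants on $\asymp n$ cells. Then $\operatorname{dist}(H,W)^2\le Cn^{-1/d}$ always, so it suffices to prove the lower bound in expectation.

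Let $\mathcal C$ be a translate of $[0,2\pi]^d$ inside the cone $\{|\xi'|<\xi_1/8\}$. Choose a narrow bump $\phi_0$ whose Fourier transform does not vanish on $\mathcal C$. Consider the functions $\phi=\sum_jc_j\phi_0(Kz-j)$ supported in $\omega_0$, with $j\in\mathbb Z^d$. We have

$$\langle\partial_1\phi,H\rangle=\int\phi(-t-\ell'\cdot z',z')\,dz',$$

which vanishes for $|t|>1$. Plancherel's identity in $t$, followed by the substitution $\xi'=\xi_1\ell'$, gives

$$\mathbb E\langle\partial_1\phi,H\rangle^2\ge c\int_{K\mathcal C}|\mathcal F\phi(\xi)|^2\,\xi_1^{1-d}\,d\xi\ge cK^{1-2d}\sum_jc_j^2\ge cK^{-d-1}\|\partial_1\phi\|^2 .$$

For $K=Cn^{1/d}$, the space of such $\partial_1\phi$ contains $n$ orthonormal functions orthogonal to $W$. Bessel's inequality yields $\mathbb E\operatorname{dist}(H,W)^2\ge cnK^{-d-1}\ge cn^{-1/d}$.

*Step 2: an auxiliary model.* Let $F^\pm$ be independent copies of $F$ conditioned on $\mathcal W$, independent of $(\ell,t)$. On $B=B^+\cup B^-$, define

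$$\tilde F(y)=F^+(y+\ell)+t\ \text{ on }B^+,\qquad\tilde F=F^-\ \text{ on }B^- .$$

Let $\tilde u$ be given on $\omega$ by the Hopf–Lax formula for $\tilde F$, with minimization over $B$. Put $U^\pm(x)=\min_{B^\pm}f_x^\pm$ and $G=U^+-U^-$. By (8), the minimizers lie in the interior of $B$, and the minimum is $\min\{U^++\ell\cdot x+t,\,U^-\}$. Consequently

$$\tilde u_1(x)=x_1+\partial_1U^-(x)+\partial_1G(x)\,H(G(x),x').$$

The bounds (9) hold for this $G$ as well. So $x\mapsto(G(x),x')$ is bi-Lipschitz, with Jacobian of modulus in $[1,3]$, and its image contains $\omega_0$. Condition on $F^\pm$, change variables and apply Step 1. With probability at least $c$, the distance of $\tilde u_1$ from any given $n$-dimensional subspace of $L^2(\omega)$ is at least $cn^{-1/(2d)}$.

*Step 3: the law of $\tilde u$ is absolutely continuous with respect to that of $u|_\omega$.* This transfers the conclusion of Step 2 to $u$, with a smaller probability independent of $n$, and finishes the proof.

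Compare the law of $\psi|_B$ with the product of the laws of $\psi|_{B^+}$ and $\psi|_{B^-}$. Both covariance forms are equivalent to $\|\cdot\|^2_{H^{-m}}$, since smooth cutoffs act boundedly on $H^{-m}$. Their difference has a smooth kernel, so it is Hilbert–Schmidt. By the Feldman–Hájek theorem [18], the two laws are equivalent. Stationarity and the Cameron–Martin theorem then show that the law of $\tilde F$ is absolutely continuous with respect to that of $F|_B$.

It remains to pass from minimization over $B$ to minimization over $\mathbb R^d$. Let $\mathcal O$ be the event that, for all $x\in\bar\omega$, the minimizers of $f_x$ over $B$ are interior. Take nonnegative $g_j\in C_c^\infty$ that vanish on $B$ and are at least $j$ where $1/j\le\operatorname{dist}(\cdot,B)\le j$. On $\mathcal O$, by compactness and coercivity, all global minimizers for $\psi+g_j$ and $x\in\bar\omega$ lie in $B$ once $j$ is large. The solution for $\psi+g_j$ then coincides on $\omega$ with the one computed from $F|_B$.

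Each $\psi+g_j$ has a law equivalent to that of $\psi$. Thus, almost surely on $\mathcal O$, the solution computed from $F|_B$ avoids any given null set for the law of $u|_\omega$. Since $\tilde F$ satisfies $\mathcal O$, so does $\tilde u$. ∎

## 5 Conclusions

For Burgers' equation with Gaussian data, the latent dimension required for a mean error $\epsilon$ is $\epsilon^{-1/\beta+o(1)}$, whereas POD requires $\epsilon^{-2d}$ modes. The exponent is symmetric under $\nu\mapsto1/\nu$, and the hardest data are those with $\nu=1$. The covariance tails in (1) miss two effects: shocks erase most of a rough input, and in dimension three or higher the shock surfaces can cost more to describe than the rest of the flow.

Our bounds match up to a factor $n^{o(1)}$, which we have not removed. The networks of Theorem 2 are constructed from the law of the input, and it remains open whether gradient-based training reaches the same rate.

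## Appendix A. Technical proofs for Section 3

*Proof of Lemma 1.* Part (i) follows from the Cameron–Martin formula $\mathbb P(A+g)=\mathbb E[\mathbf 1_Ae^{-\hat g-\|g\|_{\mathcal H}^2/2}]$; see [18]. For the second statement, apply the first to $A\cap\{|\hat g|\le1\}$.

In (ii), the $H^k$ norm of the sum is at most $C\varepsilon^{d/2-k}(\sum c_j^2)^{1/2}$ for integer $k\ge0$. Interpolation gives the case $k=m$.

For (iii), recall that $|\lambda(g)|\le\|g\|_{\mathcal H}\operatorname{Var}^{1/2}\lambda(\psi)$ for a continuous linear functional $\lambda$. Take $\lambda(\psi)=\sum c_j\psi(y_j)$ and $g=\sum c_j\chi_j$, where $\chi(0)=1$, and use (ii). For the derivatives, take $g=\varepsilon\sum c_j\chi_j$ with $\partial_1\chi(0)=1$. ∎

*Proof of Lemma 2.* The spectral bound and the vanishing moments give $\operatorname{Var}\theta_I\le C\varepsilon_I^{2m-d}=C\varepsilon_I^{2+2\nu}$. A union bound yields $\mathbb P(\mathcal E^c)\le Ce^{-c\Lambda^2}$.

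On $\mathcal E$ we have $|\psi(y)|\le C(\Lambda+|y|)$. Comparing $f_x(y)$ with $f_x(0)$ shows that the minimizers satisfy $|y|\le C\sqrt\Lambda$. This proves (i) and, as $\Lambda$ is arbitrary, the final assertions.

For (ii), differentiate the wavelet series, recalling that $q<1+\nu\le q+1$. The oscillation of $\nabla^q\psi$ is at most $C\sum_j(\Lambda+j)2^{-j(1+\nu-q)}\min\{1,2^jt\}\lessapprox t^{1+\nu-q}$. ∎

*Proof of Lemma 3.* The function $\phi(x)=-\min_Df_x$ is convex and $C\Lambda$-Lipschitz. The $k$th components of $Y^1(x)$ and $Y^2(x)$ both lie between

$$\frac{\phi(x)-\phi(x-te_k)-\delta}t\quad\text{and}\quad\frac{\phi(x+te_k)-\phi(x)+\delta}t .$$

The length of this interval has integral at most $C\Lambda t+2\delta/t$ over $\Omega$. Choosing $t=\sqrt\delta$ and using $|Y^1-Y^2|\le C\Lambda$ proves (i).

In (ii), the difference of the two minima is monotone, with slope at least $\rho$ in modulus, along every line normal to the slab. Fubini's theorem concludes. ∎

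## Appendix B. Proof of Proposition 1

### B.1 The case $\nu\le1$

We show that a small Cameron–Martin shift lets each counted cube attract a whole ball of points $x$. For a cube $Q$ of side $\varepsilon$, define

$$g_Q(y)=t\,\chi(y/\Lambda)\sqrt{\varepsilon^2+|y-y_Q|^2},$$

where $\chi\in C_c^\infty$ equals one on $[-1,1]^d$. On $D$, this function is convex and $t$-Lipschitz.

Split $g_Q$ smoothly over dyadic annuli of radii $R\ge\varepsilon$ around $y_Q$. By scaling, a piece with $R\le1$ has $\mathcal H$-norm at most $CtR^{-\nu}$, and the remaining pieces have norm $\lessapprox t$. So $t=\Lambda^{-C}\varepsilon^\nu$ ensures $\|g_Q\|_{\mathcal H}\le1/\Lambda$.

Fix an integer $k$. Suppose that each of $Q_1,\dots,Q_k$, not necessarily distinct, contains a minimizer $y_i$ of $f_{x_i}$, with $x_i\in\Omega$. Put

$$g=\sum_jg_{Q_j},\qquad x_i'=x_i+\sum_{j\ne i}\nabla g_{Q_j}(y_i).$$

For $|x-x_i'|\le t/2$ and $z\in D$, minimality of $y_i$ and convexity of the terms with $j\ne i$ give

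$$(f_x+g)(z)-(f_x+g)(y_i)\ge g_{Q_i}(z)-g_{Q_i}(y_i)-\tfrac t2|z-y_i|\ge\tfrac t2|z-y_i|-Ct\varepsilon .$$

For the potential $\psi+g$ and all $x$ in this ball, the minimizers over $D$ thus lie within $C\varepsilon$ of $Q_i$.

Suppose that a set $W\subset\mathbb R^d$ of measure at most $m_0$ is assigned to each potential. Call $Q$ *attracting* if $W$ contains a ball of radius $t/2$ whose points have all their minimizers over $D$ within $C\varepsilon$ of $Q$. These balls have bounded overlap, so every potential has at most $Cm_0t^{-d}$ attracting cubes.

Let $N$ be the count to be bounded. Assume that on $\mathcal E$, for any $k$ counted cubes, the balls constructed above lie in the set $W$ of $\psi+g$. Then Lemma 1(i) gives

$$\mathbb E[N^k\mathbf 1_{\mathcal E}]\le3\sum_{Q_1,\dots,Q_k}\mathbb P(Q_1,\dots,Q_k\text{ are attracting})+o(1)\le3(Cm_0t^{-d})^k+o(1).$$

In both applications below $m_0\ge t^d$. Since $k$ is arbitrary, $N\prec m_0\varepsilon^{-\nu d}$.

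For (i), take $\varepsilon=L$ and $W=2\Omega$. For (ii), take

$$W=\Big\{x:\ |x-\nabla F(y_{P_0})|\le\Lambda^CL_0^\nu,\quad\big|\min_{P_0'}f_x-\min_{P_0}f_x\big|\le\Lambda^CL_0\varepsilon^\nu\Big\}.$$

On $\mathcal E$, each $x_i$ satisfies both inequalities for $\psi$. Passing from $f_{x_i}$ to $f_x+g$ adds a $Ckt$-Lipschitz function, and $P_0\cup P_0'$ has diameter $\lessapprox L_0$. After increasing $C$, the balls therefore lie in the set $W$ of $\psi+g$. Lemma 3(ii) allows $m_0=\Lambda^CL_0^{\nu(d-1)}\varepsilon^\nu$, which proves (ii). ∎

### B.2 The case $\nu>1$

Fix $\alpha>0$ and a power of two $K\asymp n^\alpha$. We pass from *parents* $P$ of side $L$ to *children* $Q\subset P$ of side $L'=L/K$. Two cubes are *linked* if, for some $x\in\mathbb R^d$, both gaps are at most $\sigma L^{1+\nu}$, where $L$ is the larger of their sides. We estimate three counts:

- $N_1(L)$, the number of active cubes of side $L$;
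- $N_2(L)$, the number of cubes of side $L$ in $P_0$ linked to a fixed cube $Q^*\subset P_0'$ of side at most $L$;
- $N_3(L)$, the number of linked pairs of cubes of side $L$ in $P_0\times P_0'$.

Each property is inherited by parents. The count in (ii) is at most $N_3(\varepsilon)$.

*Step 1: resampling at scale $L$.* Divide the parents into $6^d$ classes, within each of which the dilates $5P$ are disjoint. We treat one class at a time. For $N_2$ we only use parents in $P_0$. For $N_3$ we use one class in $P_0$ together with one in $P_0'$.

Let $\Pi$ be the space of polynomials of degree at most $q$, and let $\chi$ be a cutoff supported in $[-\frac52,\frac52]^d$ and equal to one on $[-\frac32,\frac32]^d$. On an extended probability space,

$$F=F_0+\sum_PL^{1+\nu}(\chi\xi_P)\Big(\frac{\cdot-y_P}L\Big),$$

where the $\xi_P\in\Pi$ are independent of each other and of $F_0$. Each is a fixed small multiple of a standard Gaussian vector. This decomposition exists because, by Lemma 1(ii), the covariance of the sum is dominated by that of $\psi$.

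W.o.p. all $|\xi_P|\le\Lambda$ and $F_0$ satisfies the bounds of Lemma 2(ii). Also, $|F-F_0|\le C\Lambda L^{1+\nu}$ and $|\nabla^2(F-F_0)|\le C\Lambda L^{\nu-1}$. So parents that are active or linked for one of $F,F_0$ have the same property for the other, with tolerance increased by $C\Lambda$. From now on we condition on $F_0$.

*Step 2: reduction to polynomials.* Let $\pi_P$ be the Taylor polynomial of degree $q$ of $F_0$ at $y_P$. For $\zeta\in\Pi$, write

$$p_\zeta(y)=\pi_P(y)+L^{1+\nu}\zeta(\hat y),\qquad\hat y=(y-y_P)/L .$$

By Lemma 2(ii), the Taylor polynomial of $F$ at the center of a child $Q$ is $p=p_{\xi_P+\zeta_Q}$, where $\zeta_Q$ depends only on $F_0$ and $|\zeta_Q|\lessapprox1$. On $3Q$,

$$|F-p|\lessapprox L'^{1+\nu},\qquad|\nabla^2(F-p)|\lessapprox L'^{\nu-1}.$$

If $Q$ is active, subtracting a small multiple of $|y-y_P|^2$ makes $\nabla^2p$ singular at a point $y\in Q$. So $\xi_P+\zeta_Q$ is within $\eta=\Lambda^CK^{-b}$ of some $\zeta$ for which $(\hat y,\zeta)$ belongs to

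$$Z_1=\{(\hat y,\zeta):\det\nabla^2p_\zeta(y)=0\}.$$

Suppose next that $\operatorname{gap}_x(Q)\le\sigma L'^{1+\nu}$, and let $\ell(y)=x\cdot y+U(x)$. For some $\delta=\Lambda^CL'^{1+\nu}$, we have $p-\ell\ge-\delta$ on $3Q$ and $(p-\ell)(y_0)\le\delta$ at a point $y_0\in Q$. The function $p-\ell+3\delta|\cdot-y_0|^2/L'^2$ then attains its minimum over $3Q$ at an interior point $y$. There, $|p-\ell|\le\delta$ and $|\nabla(p-\ell)|\le C\delta/L'$. Changing the affine part of $\xi_P+\zeta_Q$ by at most $\eta=\Lambda^C/K$ therefore makes $\ell$ the tangent affine function $T_yp_\zeta$ of $p_\zeta$ at $y$.

A linked pair of children thus yields, within distance $C\eta$ in the coefficients, a point of

$$Z_3=\{(\hat y,\hat y',\zeta,\zeta'):T_yp_\zeta=T_{y'}p'_{\zeta'}\},$$

where primes refer to the parent in $P_0'$.

For $N_2$, let $Q^*$ have side at most $L'$, and let $p^*$ be the Taylor polynomial of $F=F_0$ at its center. If $Q$ is linked to $Q^*$, then $|\min_{Q^*}(p^*-\ell)|\lessapprox L'^{1+\nu}$. After also adjusting the constant term of $\zeta$, we obtain a point of

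$$Z_2=\{(\hat y,\zeta):\min_{Q^*}(p^*-T_yp_\zeta)=0\}.$$

All three sets are semialgebraic of bounded complexity, by the Tarski–Seidenberg theorem in the case of $Z_2$. Let $j=d$ or $2d$ be the number of space variables, and let $k$ be the number of coefficient variables. Each set has dimension at most $k+d-1$. Indeed, $Z_1$ is a hypersurface. In $Z_2$ the constant term of $\zeta$ is determined by the other variables, and in $Z_3$ its $d+1$ affine coefficients are.

*Step 3: the mean number of children.* For each parent, or pair of parents, count the children, or pairs of children, that satisfy the polynomial condition of Step 2. Set this count to zero if one of the relevant $|\xi_P|$ exceeds $\Lambda$. Given $F_0$, it depends only on $\xi_P$, or on $(\xi_P,\xi_{P'})$.

Only the part of $Z_i$ in a ball of radius $\Lambda^C$ matters. By (T2), this part is covered by $\lessapprox\eta^{-(k+d-1)}$ balls of radius $\eta$. Each ball concerns $O((K\eta)^j)$ children or pairs. For each of them, it confines the Gaussian coefficients to a ball of probability $O(\eta^k)$. The mean count is therefore

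$$\lessapprox(K\eta)^j\eta^{-(d-1)}\lessapprox\begin{cases}K^{d-b}&\text{for }N_1,\\ K^{d-1}&\text{for }N_2\text{ and }N_3.\end{cases}$$

*Step 4: iteration.* For $N_1$ and $N_2$, sum over the parents that are active, or linked to $Q^*$, for $F_0$. The terms are independent and bounded by $K^d$. By (T3), w.o.p.

$$N_1(L/K)\lessapprox K^{d-b}N_1(L)+K^d,\qquad N_2(L/K)\lessapprox K^{d-1}N_2(L)+K^d,$$

where the tolerance on the right is increased by $C\Lambda$.

We iterate from a scale in $(1/K,1]$, or in $(L_0/K,L_0]$, where the counts are trivially $\lessapprox K^d$. There are $O(1/\alpha)$ steps, so all accumulated factors and tolerances remain powers of $\Lambda$. Hence, w.o.p.,

$$N_1(L)\lessapprox K^dL^{-(d-b)},\qquad N_2(L)\lessapprox K^d(L_0/L)^{d-1}.$$

The first bound proves (i), since $\alpha$ is arbitrary.

The second holds simultaneously for all $Q^*$, and also with $P_0$ and $P_0'$ exchanged. The bipartite graph of parents linked for $F_0$ therefore has maximum degree $\Delta\lessapprox K^d(L_0/L)^{d-1}$. By König's theorem, its edges split into $\Delta$ matchings. Within a matching, the counts of Step 3 are independent and bounded by $K^{2d}$. Applying (T3) to each matching gives

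$$N_3(L/K)\lessapprox K^{d-1}N_3(L)+K^{3d}(L_0/L)^{d-1}.$$

Iterating from the trivial bound $K^{2d}$, we obtain $N_3(\varepsilon)\lessapprox K^{3d}(L_0/\varepsilon)^{d-1}$ w.o.p. This proves (ii). ∎

## References

1. N. R. Franco, D. Fraulin, A. Manzoni, P. Zunino, On the latent dimension of deep autoencoders for reduced order modeling of PDEs parametrized by random fields. arXiv:2310.12095.
2. S. Fresca, L. Dede', A. Manzoni, A comprehensive deep learning-based approach to reduced order modeling of nonlinear time-dependent parametrized PDEs. J. Sci. Comput. 87 (2021).
3. N. R. Franco, A. Manzoni, P. Zunino, A deep learning approach to reduced order modelling of parameter dependent partial differential equations. Math. Comp. 92 (2023).
4. J. S. Hesthaven, B. Peherstorfer, B. Unger, Nonlinear model reduction for transport-dominated problems. arXiv:2602.01397.
5. A. Cohen, R. DeVore, G. Petrova, P. Wojtaszczyk, Optimal stable nonlinear approximation. Found. Comput. Math. 22 (2022).
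6. G. Petrova, P. Wojtaszczyk, Lipschitz widths. arXiv:2111.01341.
7. C. De Lellis, F. Golse, A quantitative compactness estimate for scalar conservation laws. Comm. Pure Appl. Math. 58 (2005).
8. F. Ancona, P. Cannarsa, K. T. Nguyen, Quantitative compactness estimates for Hamilton–Jacobi equations. arXiv:1403.4556.
9. R. DeVore, B. Lucier, High order regularity for conservation laws. Indiana Univ. Math. J. 39 (1990).
10. M. Ohlberger, S. Rave, Reduced basis methods: success, limitations and future challenges. Proc. Algoritmy (2016).
11. S. Lanthaler, R. Molinaro, P. Hadorn, S. Mishra, Nonlinear reconstruction for operator learning of PDEs with discontinuities. ICLR (2023).
12. Z.-S. She, E. Aurell, U. Frisch, The inviscid Burgers equation with initial data of Brownian type. Comm. Math. Phys. 148 (1992).
13. Ya. G. Sinai, Statistics of shocks in solutions of inviscid Burgers equation. Comm. Math. Phys. 148 (1992).
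14. G. Molchan, The inviscid Burgers equation with fractional Brownian initial data: the dimension of regular Lagrangian points. arXiv:1611.02521.
15. M. Vergassola, B. Dubrulle, U. Frisch, A. Noullez, Burgers' equation, Devil's staircases and the mass distribution for large-scale structures. Astron. Astrophys. 289 (1994).
16. J. Bertoin, The inviscid Burgers equation with Brownian initial velocity. Comm. Math. Phys. 193 (1998).
17. F. Aurzada, S. Dereich, The coding complexity of Lévy processes. Found. Comput. Math. 9 (2009).
18. V. I. Bogachev, *Gaussian Measures*. AMS (1998).
19. Y. Yomdin, G. Comte, *Tame Geometry with Application in Smooth Analysis*. Springer (2004).
20. L. Lovász, S. Vempala, The geometry of logconcave functions and sampling algorithms. Random Structures Algorithms 30 (2007).
21. A. Cohen, W. Dahmen, I. Daubechies, R. DeVore, Tree approximation and optimal encoding. Appl. Comput. Harmon. Anal. 11 (2001).
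22. N. Ta-Shma, A simple proof of the isolation lemma. Electronic Colloquium on Computational Complexity (2015).
23. J. W. Siegel, J. Xu, Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. Found. Comput. Math. 24 (2024).
24. L. Erdős, A. Knowles, H.-T. Yau, Averaging fluctuations in resolvents of random band matrices. Ann. Henri Poincaré 14 (2013).
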